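# On the Correlation between Low-Influence Boolean Functions of Large Effective Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shirani and Pradhan bounded the correlation between Boolean functions of two binary memoryless sources in terms of their dependency spectra. If the sources have correlation $\rho$ and the spectra lie at effective lengths at least $k$, their bound is $\rho^k$. We ask how much of it can be attained when the influence of every symbol tends to zero. Write $\rho^k=\exp(-t)$, and allow a negligible part of the spectra to lie below $k$. We prove that such functions disagree with probability at least $(2\pi^{-3/2}-o(1))\sqrt t$ as $t\to0$, and have correlation at most $(8/\pi^2+o(1))\rho^k$ as $t\to\infty$. Both constants are the best that hold uniformly in $k$. The main step is a Sturm–Hurwitz theorem for Gaussian space. In every dimension, a set whose $\pm1$ indicator has vanishingly small Hermite weight below degree $k$ has surface area at least $(1/\pi-o(1))\sqrt k$, and $1/\pi$ is optimal. The best correlation at intermediate $t$ is left open.

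## I. Introduction

Two agents observe correlated discrete memoryless sources (DMSs), and each outputs one bit. Witsenhausen [2] showed that the correlation between the outputs cannot exceed the maximal correlation $\rho$ of a single pair of symbols. Shirani and Pradhan [1] refined this using the *dependency spectrum*, which splits the variance of a function among components of different effective lengths. Their bound implies the following:

*Two balanced functions whose spectra lie at effective lengths at least $k$ have correlation at most $\rho^k$.*

For uniform binary sources, the parity of $k$ fixed symbols attains this value. The bound was used in [3] to study the loss of correlation in long codes, which matters most when the sources are nearly identical.

A parity is reversed by a change in any one of its $k$ symbols. It is natural to ask what the bound becomes when no individual symbol matters. We call such functions *diffuse*.

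For $k=1$ the answer is known. A diffuse function has at most $2/\pi$ of its spectrum at length one [4], and the best correlation is $\frac2\pi\arcsin\rho$, attained by majority [5]. For general $k$, put $t=k\ln(1/\rho)$. The methods of [5], [6] show that, for small $t$, diffuse functions disagree with probability at least of order $\sqrt t$. Parities disagree with probability about $t/2$.

In this paper we find the best constants, uniform in $k$, in both limits $t\to0$ and $t\to\infty$, when a negligible part of the spectrum may lie below $k$. In both limits they are approached by a square wave applied to the normalized sum of the symbols. We also show that a diffuse function cannot have a well-defined effective length: at most $8/\pi^2+\delta$ of its spectrum lies between lengths $k$ and $(1+\delta)k$.

The limit $t\to0$ leads to a geometric question. How small can the boundary of a set in Gaussian space be, if the set has almost no spectrum below degree $k$?

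On the circle, the Sturm–Hurwitz theorem says that a nonzero function without frequencies below $N$ changes sign at least $N/\pi$ times per unit length. See [9] for the line, and [10] for higher-dimensional versions without sharp constants. In Gaussian space, the semigroup argument of Ledoux [7], in the form given by De Ponti and Mondino [8], yields a surface area of at least about $0.28\sqrt k$. We obtain the sharp value $\sqrt k/\pi$.

The closest work in method is the recent proof that stripes minimize the Ohta–Kawasaki and Yukawa energies on compatible flat tori, due to Reggiani [11], and the calibration proof in [12]. Those results concern $(-\Delta+\lambda)^{-1}$ with $\lambda\ge0$. Our first step is a Gaussian counterpart of the case $\lambda=0$, and by itself gives only $\sqrt{k/12}$. To reach the sharp constant, we construct calibrations for negative $\lambda$ and follow the resolvent until it is forced to blow up. The idea of comparing $(u,|\nabla u|)$ with a one-dimensional model is familiar from gradient estimates such as Kröger's [13].

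Section II fixes notation. Section III studies the spectrum of a diffuse function and states the geometric theorem. Section IV contains the correlation bounds, and Section V concludes. The longer proofs are in the Appendix.

## II. Notation

Let $(X,Y)$ be a pair of non-constant binary DMSs with Pearson correlation $\rho\in(0,1)$. For uniform marginals, $\rho=1-2P(X\ne Y)$. Let $\bar X_l$ be $X_l$ normalized to mean zero and variance one. We write $\|\cdot\|$ for the $L^2$ norm.

Boolean functions take values in $\{-1,1\}$. Each has an expansion
$$e(X^n)=\sum_{\mathbf i\in\{0,1\}^n}c_{\mathbf i}\prod_{l:i_l=1}\bar X_l .$$
The component $\mathbf i$ has effective length $N_{\mathbf i}$, the Hamming weight of $\mathbf i$. The dependency spectrum is $\mathbf P_{\mathbf i}=c_{\mathbf i}^2$. This is four times the spectrum in [1], with the squared mean included at $\mathbf i=\mathbf 0$. Define
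$$W_j(e)=\sum_{N_{\mathbf i}=j}\mathbf P_{\mathbf i},\qquad W_{<k}=\sum_{j<k}W_j,\qquad S_\rho=\sum_j\rho^jW_j .$$
If $f(Y^n)$ has spectrum $\mathbf Q_{\mathbf i}$, then orthogonality and Cauchy–Schwarz give, as in [1],
$$\mathbb E[ef]\le\sum_{\mathbf i}\rho^{N_{\mathbf i}}\sqrt{\mathbf P_{\mathbf i}\mathbf Q_{\mathbf i}}\le\sqrt{S_\rho(e)S_\rho(f)} .\tag{1}$$

Functions on $\mathbb R^n$ are evaluated at a standard Gaussian vector $Z$. For such a function, $F_j$ is its Hermite component of degree $j$ and $W_j(F)=\|F_j\|^2$. Then $S_\rho(F)=\mathbb E[F(Z)F(\tilde Z)]$, where $\tilde Z$ is $\rho$-correlated with $Z$.

The surface area $\mathrm{Per}(\mathcal A)$ of a Borel set is the infimum of $\liminf_i\mathbb E|\nabla\phi_i|$ over Lipschitz functions $\phi_i$ converging to $1_{\mathcal A}$ in $L^2$.

For $\nu>0$, set $L_\nu=(\Delta-z\cdot\nabla)/\nu$ and $\nabla_\nu=\nabla/\sqrt\nu$. Then $L_\nu F_j=-(j/\nu)F_j$, and
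$$\mathbb E[\nabla_\nu\phi\cdot\nabla_\nu u+\phi L_\nu u]=0 .\tag{2}$$
We use (2) only for smooth $u$ and locally Lipschitz $\phi$, where the functions and their derivatives have polynomial growth.

## III. The Dependency Spectrum of a Diffuse Function

In this section we transfer the problem to Gaussian space and develop the inequalities needed there.

**Definition 1.** The influence of the $l$th symbol is $\sum_{\mathbf i:i_l=1}\mathbf P_{\mathbf i}$. A sequence $e_n(X^n)$ of Boolean functions of a fixed source is *diffuse* if its largest influence tends to zero. For an integer $k\ge1$, the sequence is *$(k,\eta)$-long* if $\limsup_nW_{<k}(e_n)\le\eta$.

**Example 1 (Square waves).** Let $F^\alpha(z)=\operatorname{sgn}\sin(\alpha z)$ on $\mathbb R$, with $\operatorname{sgn}0=1$. Its Fourier series is $\frac4\pi\sum_{l\text{ odd}}\sin(l\alpha z)/l$. The series converges in Gaussian $L^2$ uniformly in $\alpha\ge1$, because $\alpha Z$ modulo $2\pi$ has a uniformly bounded density.

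Take $\rho=\exp(-t/\alpha^2)$ and let $\alpha\to\infty$. The Gaussian characteristic function gives
$$\mathbb E[\sin(l\alpha Z)\sin(l'\alpha\tilde Z)]\to\tfrac12\exp(-l^2t)\,1(l=l').$$
Hence
$$S_\rho(F^\alpha)\to\Theta(t):=\frac8{\pi^2}\sum_{l\text{ odd}}\frac{\exp(-l^2t)}{l^2}.\tag{3}$$
By the continuity theorem for Laplace transforms,
$$\sum_jW_j(F^\alpha)\,\delta_{j/\alpha^2}\to\frac8{\pi^2}\sum_{l\text{ odd}}l^{-2}\delta_{l^2}\quad\text{weakly}.\tag{4}$$
A Riemann sum gives $\mathrm{Per}\{F^\alpha=1\}\sim\alpha/\pi$.

Now fix $\alpha$ and the sources, and put
$$e_n=F^\alpha\Big(n^{-1/2}\sum_l\bar X_l\Big),\qquad f_n=F^\alpha\Big(n^{-1/2}\sum_l\bar Y_l\Big).$$
Resampling one symbol moves the argument by $O(n^{-1/2})$. By the central limit theorem, both sequences are therefore diffuse. The same theorem gives $\mathbb E[e_nf_n]\to S_\rho(F^\alpha)$, and $S_r(e_n)\to S_r(F^\alpha)$ for every $r\in[0,1)$. So $W_j(e_n)\to W_j(F^\alpha)$ for each $j$, and likewise for $f_n$.

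The next lemma is a standard consequence of the invariance principle.

**Lemma 1.** *If $(e_n)$ is diffuse, there are functions $F^{(n)}:\mathbb R^n\to[-1,1]$ such that $W_j(F^{(n)})-W_j(e_n)\to0$ for each $j$.*

*Proof.* We use [5, Theorem 2.1]. Consider a multilinear polynomial of degree $d$, variance one and influences at most $\tau$. Its inputs are independent and standardized, with third absolute moments at most $\beta$. The theorem says that replacing the inputs by Gaussians changes its distribution function by $O(d\beta^{1/3}\tau^{1/(8d)})$.

Fix $r\in(0,1)$ and $d$, and put
$$p_n(z)=\sum_{N_{\mathbf i}\le d}r^{N_{\mathbf i}}c_{\mathbf i}\prod_{l:i_l=1}z_l .$$
The Lévy distance between $p_n(\bar X^n)$ and $p_n(Z)$ tends to zero. This follows from the theorem, or trivially along subsequences where the variance vanishes. The two variables also have the same second moment, which is at most one.

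Without the restriction $N_{\mathbf i}\le d$, the sum at $\bar X^n$ is an average of values of $e_n$. So $p_n(\bar X^n)$ is within $r^d$, in $L^2$, of a $[-1,1]$-valued variable. Since $x^2-\operatorname{dist}(x,[-1,1])^2$ is Lipschitz, $p_n(Z)$ is within $r^d+o(1)$ of its truncation $F^{(n)}$ to $[-1,1]$. Thus, for $j\le d$,
$$\Big|\sqrt{W_j(F^{(n)})}-r^j\sqrt{W_j(e_n)}\Big|\le r^d+o(1).$$
Let $r\to1$ and $r^d\to0$ sufficiently slowly with $n$. ∎

Let $u$ be a polynomial and $g=(|\nabla_\nu u|^2+\delta^2)^{1/2}$, where $\delta>0$. Bochner's formula reads
$$gL_\nu g+|\nabla_\nu g|^2=|\nabla_\nu^2u|^2+\nu^{-1}|\nabla_\nu u|^2+\nabla_\nu u\cdot\nabla_\nu L_\nu u .$$
Since $|\nabla_\nu g|\le|\nabla^2_\nu u|$, it implies Kato's inequality
$$L_\nu g\ge g^{-1}\,\nabla_\nu u\cdot\nabla_\nu L_\nu u .\tag{5}$$
The next two lemmas follow from (2) and (5).

**Lemma 2.** *For a polynomial $u$, $w=L_\nu u$ and $s>0$,*
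$$\mathbb E\big[w^2\,1(|\nabla_\nu u|<s)\big]\le s\,\mathbb E|\nabla_\nu w| .$$

*Proof.* We drop the subscript $\nu$. Apply (2) to the pairs $\big(w\min(1,s^2/g^2),\,u\big)$ and $\big((s-s^2/g)_+,\,g\big)$, and add.

Where $g\le s$, the integrand is almost everywhere at least $w^2-s|\nabla w|$. Where $g>s$, (5) shows that it is at least
$$\frac{s^2}{g^2}\Big(w^2-2w\,\nabla g\cdot\frac{\nabla u}g+|\nabla g|^2\Big)+s\,\nabla w\cdot\frac{\nabla u}g\ \ge\ -s|\nabla w| .$$
Take expectations and let $\delta\to0$. ∎

For $m\in[0,1)$, define $G_m=\sqrt{1-m^2}$, $\sigma_m=\arccos(m)/G_m$, and
$$b=\frac{2\sigma_mG_m^2}{2\sigma_m-m(1+\sigma_m^2)},\qquad a=2\sigma_mG_m^2+(b-2)m,\qquad c=b-2m^2-am,$$
$$\xi_m=G_m\Big[1-m\sigma_m-\frac b2(\sigma_m^2-1)\Big].$$

**Lemma 3.** *We have $\xi_m>0$. Let $u$ be a polynomial and $r=-(L_\nu+1)u$.*

*1) If $0<m<1$ and $h=r/m$, then*
$$a\,\mathbb E[uh]-2\|u\|^2-c\le m\xi_m\,\mathbb E|\nabla_\nu h|+(2+6\|u\|)\,\big\||h|-1\big\| .$$

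*2) We always have*
$$\mathbb E|u|\le\frac2\pi\big(\|u\|^2+\|\nabla_\nu u\|^2\big)^{1/2}+0.37\|r\|+0.09\|\nabla_\nu r\| .$$

*Proof.* See Appendix A. ∎

**Remark 1.** The constants come from a model on the line. Let $m=\cos\ell$ and $u(x)=\cos x-m$ for $|x|\le\ell$, extended by odd reflection at the endpoints. Then $-u''-u=mh$, where $h$ is a square wave. With averages over a period, part 1) is an equality for this model.

**Theorem 1.** *For every $\epsilon>0$ there is $\eta>0$ such that the following hold for all $n,k\ge1$.*

*1) If $v$ is in the Gaussian Sobolev space $W^{1,2}$ on $\mathbb R^n$, $W_{<k}(v)\le\eta$ and $\big\||v|-1\big\|^2\le\eta$, then*
$$\mathbb E|\nabla v|\ge(2/\pi-\epsilon)\sqrt k .$$

*2) If $\mathcal A\subset\mathbb R^n$ is Borel and $W_{<k}(2\cdot1_{\mathcal A}-1)\le\eta$, then*
$$\mathrm{Per}(\mathcal A)\ge(1/\pi-\epsilon)\sqrt k .$$

*The constants $2/\pi$ and $1/\pi$ cannot be increased.*

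*Proof.* See Appendix B. ∎

Part 2) of Lemma 3 limits how concentrated a spectrum can be.

**Theorem 2.** *For every diffuse sequence, $k\ge1$ and $\delta\ge0$,*
$$\limsup_n\sum_{k\le j\le(1+\delta)k}W_j(e_n)\le\frac8{\pi^2}+\delta .$$
*For each fixed $\delta>0$, there are diffuse sequences for which the left side is at least $8/\pi^2-o(1)$ as $k\to\infty$.*

*Proof.* We may assume $\delta\le1/2$. By Lemma 1, it suffices to consider $F:\mathbb R^n\to[-1,1]$. Let $u$ be the sum of its components in the given range, and let $\nu=(1+\delta)k$. Then
$$\|u\|^2=\mathbb E[uF]\le\mathbb E|u|,\qquad\|\nabla_\nu u\|\le\|u\|,\qquad\|\nabla_\nu r\|\le\|r\|\le\delta\|u\| .$$
Lemma 3 gives $\|u\|\le2\sqrt2/\pi+0.46\,\delta$. Squaring proves the bound. The last statement follows from (4) with $\alpha^2=(1+\delta/2)k$. ∎

## IV. Correlation Preservation in Diffuse Functions

We now state the main result.

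**Theorem 3.** *Let $(X,Y)$ be as in Section II, let $k\ge1$, and put $t=k\ln(1/\rho)$. In 1) and 2), let $e_n(X^n)$ and $f_n(Y^n)$ be diffuse and $(k,\eta)$-long.*

*1) For every $\epsilon>0$ there is $\eta_0>0$, depending only on $\epsilon$, such that if $t,\eta\le\eta_0$, then*
$$\liminf_nP(e_n\ne f_n)\ge\Big(\frac2{\pi^{3/2}}-\epsilon\Big)\sqrt t .$$

*2) If $t\ge1$, then*
$$\limsup_n\mathbb E[e_nf_n]\le\Big(\frac{2\sqrt2}\pi+\frac1{2t}\Big)^2\rho^k+\eta .$$

*3) Fix $t,\eta,\epsilon>0$. For all large $k$, every source pair with $\rho=\exp(-t/k)$ has diffuse $(k,\eta)$-long sequences with*
$$\lim_n\mathbb E[e_nf_n]\ge\Theta(t)-\epsilon .$$

*Proof.* See Appendix C. ∎

**Remark 2.** As $t\to\infty$, we have $\Theta(t)\sim(8/\pi^2)\exp(-t)$. As $t\to0$,
$$\frac{1-\Theta(t)}2\sim\frac{2\sqrt t}{\pi^2}\int_0^\infty\frac{1-\exp(-x^2)}{x^2}\,dx=\frac2{\pi^{3/2}}\sqrt t .$$
So 3) shows that the leading constants in 1) and 2) cannot be improved.

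**Remark 3.** The matching examples need $k\to\infty$ and a positive, though arbitrarily small, $\eta$. The bounds also hold for fixed $k$ and for $\eta=0$, but we do not claim that they are sharp there. For $k=1$ they are not [5].

## V. Conclusion

We studied the bound of [1] for diffuse functions whose spectra lie, up to a negligible part, at lengths at least $k$. When $\rho^k$ is small, the best bound uniform in $k$ is smaller than $\rho^k$ by the factor $8/\pi^2$. When $\rho^k$ is close to one, it is governed by a sharp isoperimetric inequality. Square waves are extremal in both limits. We do not know whether $\Theta(t)$ is optimal for every $t$.

## Appendix

### A. Proof of Lemma 3

We construct test functions of $(|u|,|\nabla u|)$, prove a pointwise inequality for them, and integrate by parts.

**Step 1: Auxiliary functions.** For $y\in[0,1]$, put
$$G=\sqrt{1-y^2},\qquad\sigma=\frac{\arccos y}G=\int_0^\infty\frac{ds}{y+\cosh s},\qquad q=-\sigma'=\frac{1-y\sigma}{G^2}.$$
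The integral shows that $\sigma$ and $q$ are positive and decreasing. Hence $1\le\sigma\le\pi/2$ and $q\le1$. Also $\sigma=\arcsin(G)/G\ge1+G^2/6$.

The denominator of $b$ is positive, since $m\sigma_m<1\le\sigma_m$. It is at most $2\sigma_m(1-m)$, so $b\ge1+m$.

For $y\in[m,1]$, write $p=y-m$ and define
$$\xi=G\Big[1-y\sigma-\frac b2(\sigma^2-1)\Big],\qquad Q=1+y\sigma-\frac b2(1+\sigma^2),$$
$$\Xi=\sigma(G^2-b)+\frac b2\,y(1+\sigma^2).$$
The choice of $b$ means that $\Xi(m)=0$. Using $qG^2=1-y\sigma$, we find
$$\begin{aligned}\Xi&=-G\xi',&\Xi'&=bq^2G^2-Q,\\ Q&=\xi/G+2y\sigma-b,\qquad&2y\,\Xi/G^2&=bq^2G^2+2y\sigma-b .\end{aligned}\tag{6}$$
Therefore
$$\Big(\frac\Xi{G^2}\Big)'=2bq^2-\frac\xi{G^3}\ge2q^2-q+\frac16>0 .\tag{7}$$
So $\Xi>0$ on $(m,1)$, and $\xi$ decreases from $\xi_m>0$ to $\xi(1)=0$.

Put $\kappa=bq(m)^2G_m^2$. By (6), $\kappa=b-2m\sigma_m$, and hence $c=\kappa G_m^2$. Integrate the equality in (7) from $m$ to $y$. Since $q$, $\xi$ and $G$ decrease, we obtain
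$$0\le\frac\Xi{pG^2}\le\frac{2\kappa}{G_m^2}-\frac\xi{G_m^3}.\tag{8}$$

For $0\le p\le1-m$, define
$$K(p)=\Xi+pQ=y-(b-1)\sigma-mQ .$$
We have $Q'=\sigma+q(b\sigma-y)\ge\sigma$, and
$$K'=bq^2G^2+pQ'=1+(b-1)q-mQ' .$$
The first expression gives $K'\ge0$. Since $K(0)=0$ and $K(1-m)=(2-b)(1-m)$, it follows that $b\le2$. The second expression then gives $K'\le2$. By (6) and $y\sigma\le m\sigma_m+p\sigma$,
$$K'\ge b-2y\sigma+p\sigma\ge\kappa-2p .$$

Extend $K$ by $K(x)=(2-b)x$ for $x>1-m$, and set
$$\Psi(x)=\int_0^x\frac{K(s)}s\,ds,\qquad\psi(y)=-\int_m^y\Xi(s)\Big(\frac1{s-m}+\frac{2s}{1-s^2}\Big)ds .$$
The function $\psi$ is nonpositive and decreasing, and it is Lipschitz by (8). The bounds on $K'$ give
$$0\le\Psi'\le2,\qquad\Psi'(x)\ge\kappa-x\quad(0\le x\le1-m).\tag{9}$$
Moreover,
$$\psi(y)+\Psi(p)=2\sigma G^2+(2+b)y-\Xi-a-4m .\tag{10}$$
Indeed, both sides vanish at $y=m$, and by (6) both have derivative $Q-2y\,\Xi/G^2$.

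Every pair $x,g>0$ has a unique representation
$$(x,g)=\lambda\,(p,G),\qquad\lambda>0,\quad y\in(m,1),\tag{11}$$
since $p/G$ increases from $0$ to $\infty$. Define
$$H(y)=-\frac{(1-my)\,\Xi}p-p\psi-G\xi,$$
$$A=\lambda H(y)+\Psi'(x)g^2-x\Psi(x)+2x^2+c,\qquad B=m\psi(y)+m\Psi(x)+ax .$$
The next two steps prove that $A\ge|B|$.

**Step 2: $A\ge B$.** First consider the arc $\lambda=1$. There $\Psi'(p)=\Xi/p+Q$ and $1-my=G^2+yp$. By (6) and (10),
$$\begin{aligned}A-B&=QG^2-G\xi-y(\Xi+\psi+\Psi)+2p^2+c-ap\\&=-b+2m^2+am+c=0 .\end{aligned}\tag{12}$$

At fixed $y$, let $N=\lambda^2\,\partial_\lambda\big((A-B)/\lambda\big)$. Differentiating gives
$$N=m\psi(y)+K'(x)g^2+N_0(x),$$
$$N_0(x)=m\Psi(x)-(x+m)K(x)+2x^2-c .$$
On the arc, direct expansion gives
$$K'G^2-yK=b-2y^2+m(yQ-Q'G^2),$$
$$yQ-Q'G^2=\Xi-2\sigma G^2+(2-b)y .$$
Together with (10), these show that on the arc
$$N=b-2y^2+m(4y-a-4m)+2p^2-c=0 .$$

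At fixed $x$, increasing $g$ decreases $y$, so $N$ is nondecreasing in $g$. For $x<1-m$, it follows that $N\le0$ below the arc and $N\ge0$ above it.

For $x>1-m$, we have $N_0'(x)=2bx\ge0$. Hence $N\ge m\psi(1)+N_0(1-m)=0$, where the last equality is the identity on the arc at $y=1$.

The region below the arc is $\{\lambda<1\}$. Thus $(A-B)/\lambda$ is minimized on each ray at $\lambda=1$, where it vanishes.

**Step 3: $A\ge-B$.** We need three estimates.

First, $G^2+2yp=G_m^2+p^2$ and $mp\le G_m^2$. So (8) gives
$$-m\psi'\le2\kappa m(1+p^2/G_m^2)\le2\kappa y .$$
Integrating from $m$ to $y$,
$$c+m\psi\ge\kappa G^2 .\tag{13}$$

Second, use (8), $\psi\le0$ and $1-my\le G_m^2$ to get
$$-H\le2\kappa G^2+\xi\,G(1-G/G_m)\le2\kappa G^2+(1-m)p .$$
The last inequality holds because $\xi\le G(1-y)\le G_m(1-m)$ and
$$G\Big(1-\frac G{G_m}\Big)=\frac G{G+G_m}\cdot\frac{p(y+m)}{G_m}\le\frac p{G_m}.$$

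Third, $\sigma_m\ge1$ and $b\ge1+m$ give $a\ge(1-m)+G_m^2$.

Now write
$$A+B=(c+m\psi)+\lambda(H+ap)+\Psi'(x)g^2+\big[(m-x)\Psi(x)+2x^2\big].$$
The bracket is nonnegative by (9). For $\lambda\le1$, the three estimates and (9) yield
$$A+B\ge\kappa G^2-2\lambda\kappa G^2+G_m^2x+(\kappa-x)\lambda^2G^2\ge\kappa G^2(1-\lambda)^2\ge0 .$$
At $\lambda=1$, this and (12) show that $B\ge0$. Since $B$ increases with $\lambda$, we have $A\ge B\ge0$ for $\lambda\ge1$. This proves $A\ge|B|$.

We also have $|B|\le2+6x$, by (9), (13), $c\le2$ and $0<a\le\pi$.

**Step 4: Integration by parts.** We drop the subscript $\nu$ and assume $u\not\equiv0$, so that $u\ne0$ almost everywhere. Let $g$ be as in (5), and let $(\lambda,y)$ represent $(|u|,g)$ as in (11).

Since $\psi(m)=0$, both $\operatorname{sgn}(u)\psi(y)$ and $\xi(y)$ are Lipschitz functions of $(u,g)$ on $\{g\ge\delta\}$. By (2),
$$0=\mathbb E\big[\nabla\psi\cdot\nabla|u|+\nabla\xi\cdot\nabla g+\operatorname{sgn}(u)\psi\,Lu+\xi\,Lg\big].$$
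Put $\tau=\arccos y$ and $w=1-my$. Then
$$\nabla\xi=\Xi\,\nabla\tau,\qquad\nabla\psi=\Xi\,\frac{2w-G^2}{pG}\nabla\tau,\qquad p\nabla g=\lambda w\nabla\tau+G\nabla|u| .$$
Since $|\nabla u|\le g$, the first two terms sum to
$$\frac{\lambda w\,\Xi}p\Big(|\nabla\tau|^2+2\nabla\tau\cdot\frac{\nabla|u|}g\Big)\ge-\frac{\lambda w\,\Xi}p .$$
Also $Lu=-u-r$, and $Lg\ge-g-|\nabla r|$ by (5). Hence
$$\mathbb E\big[\lambda H-\operatorname{sgn}(u)\psi\,r\big]\le\xi_m\,\mathbb E|\nabla r| .\tag{14}$$

**Step 5: The two inequalities.** For 1), add to (14) the identity (2) with $\phi=\operatorname{sgn}(u)\Psi(|u|)$. Since $r=mh$ and $\Psi'\le2$, the result is
$$\mathbb E\big[A-\operatorname{sgn}(u)hB+auh-2u^2-c\big]\le m\xi_m\,\mathbb E|\nabla h|+2\delta^2 .$$
By Steps 2 and 3,
$$A-\operatorname{sgn}(u)hB\ge-(2+6|u|)(|h|-1)_+ .$$
Apply Cauchy–Schwarz and let $\delta\to0$.

For 2), take $m=0$. Then $b=c=1$, $a=\pi$, $\Psi(x)=x$ and $\xi_0=\frac32-\frac{\pi^2}8$. Equation (12) gives $H=\pi y-2$, and (10) gives $\psi(1)=2-\pi$. So (14) implies
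$$\pi\,\mathbb E|u|\le2\,\mathbb E\sqrt{u^2+g^2}+(\pi-2)\,\mathbb E|r|+\xi_0\,\mathbb E|\nabla r| .$$
Let $\delta\to0$, divide by $\pi$, and apply Cauchy–Schwarz. ∎

### B. Proof of Theorem 1

Suppose that 1) fails. Removing the components of degree below $k$ changes $v$ by at most $\sqrt\eta$ and $\nabla v$ by at most $\sqrt{k\eta}$ in $L^2$. Hermite expansions converge in $W^{1,2}$. So there are $V\in(0,2/\pi)$, integers $k_i$ and polynomials $h_i$ with
$$W_{<k_i}(h_i)=0,\qquad\big\||h_i|-1\big\|\to0,\qquad\mathbb E|\nabla h_i|\le V\sqrt{k_i}.$$
Along a subsequence, the measures $\mu_i=\sum_{j\ge k_i}W_j(h_i)\,\delta_{k_i/j}$ converge weakly to a probability measure $\mu$ on $[0,1]$. Define
$$T(\omega)=\int\frac{\omega^2x}{1-\omega^2x}\,d\mu(x),\qquad0\le\omega<1 .$$
This function is finite and smooth. We show that it must nevertheless blow up before $\omega=1$.

**Step 1: Behavior at zero.** Take $\nu=k_i$ and $u=L_\nu^{-1}h_i$, so that $\|\nabla_\nu u\|^2=\int x\,d\mu_i$. Lemma 2 gives
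$$P(|\nabla_\nu u|<s)\le sV+\mathbb E|h_i^2-1| .$$
The last term tends to zero. Consequently,
$$\lim_{\omega\to0}\frac{T(\omega)}{\omega^2}=\int x\,d\mu\ge\int_0^{1/V}2s(1-sV)\,ds=\frac1{3V^2}.\tag{15}$$

**Step 2: A differential inequality.** Fix $\omega,m\in(0,1)$. Take $\nu=\omega^2k_i$ and $u=m(-L_\nu-1)^{-1}h_i$. This multiplies the component of degree $j$ by $m\omega^2x/(1-\omega^2x)$, where $x=k_i/j$. Hence
$$\mathbb E[uh_i]\to mT,\qquad2\|u\|^2\to m^2(\omega T'-2T),\qquad\mathbb E|\nabla_\nu h_i|\le V/\omega .$$
In the limit, part 1) of Lemma 3 gives
$$m^2\omega T'\ge(am+2m^2)T-c-m\xi_mV/\omega .\tag{16}$$

**Step 3: Comparison with the square wave.** Choose $\beta$ with $\pi/2<\beta<1/V$, and put
$$\bar T(\omega)=\frac{\tan\beta\omega}{\beta\omega}-1,\qquad0<\omega<\frac\pi{2\beta}.$$
Since $\bar T\sim\beta^2\omega^2/3$, (15) shows that $T>\bar T$ near zero. But $\bar T$ diverges at $\pi/(2\beta)<1$. So there is a first $\omega>0$ with $T=\bar T$, and there $T'\le\bar T'$.

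At this point choose $m=\cos\beta\omega$. Then
$$\beta\omega=\sigma_mG_m,\qquad\bar T=\frac1{m\sigma_m}-1,\qquad m^2\omega\bar T'=1-\frac m{\sigma_m}.$$
Substituting the definitions of $a$, $c$ and $\xi_m$, and then that of $b$, we find
$$(am+2m^2)\bar T-c-\frac{m\xi_m}{\beta\omega}-m^2\omega\bar T'=G_m^2-b+\frac{bm(1+\sigma_m^2)}{2\sigma_m}=0 .$$
Since $V<1/\beta$ and $\xi_m>0$, (16) gives $T'>\bar T'$. This contradiction proves 1).

Part 2) follows, after reducing $\eta$, by applying 1) to $v=2\phi_i-1$, where the $\phi_i$ are Lipschitz approximations of $1_{\mathcal A}$.

For sharpness, take $\alpha^2=(1+\delta)k$ in Example 1, with $\delta>0$ arbitrary. As $k\to\infty$, (4) gives $W_{<k}(F^\alpha)\to0$, while the surface area is asymptotic to $\sqrt{(1+\delta)k}/\pi$. So the constant in 2) is optimal, and hence so is the constant in 1). ∎

### C. Proof of Theorem 3

By (1) and Lemma 1, parts 1) and 2) reduce to upper bounds on $S_\rho(F)$ for $F:\mathbb R^n\to[-1,1]$.

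**Step 1: Small $t$.** Let $t\le\eta_0$ and $W_{<k}(F)\le2\eta_0$. Below, $o(1)$ refers to $\eta_0\to0$ and is uniform in $k$, $n$ and $F$. Put $D=1-S_\rho(F)$. Since $P(e\ne f)=(1-\mathbb E[ef])/2$, we must show that
$$D\ge(4\pi^{-3/2}-o(1))\sqrt t .$$
We may assume $D\le\sqrt t$.

Let $Z'$ be an independent copy of $Z$, and write $Z_\varphi=Z\cos\varphi+Z'\sin\varphi$. Let $\theta=\arccos\rho$, so that $k\theta^2=2t(1+o(1))$. Since $|x-x'|\le1-xx'$ on $[-1,1]^2$,
$$\mathbb E|F(Z)-F(Z_\theta)|\le D .$$

Put $s=t^{1/4}$ and $\gamma=\exp(-s/k)$, and define
$$v(z)=\sum_j\gamma^jF_j(z)=\mathbb E\,F\big(\gamma z+\sqrt{1-\gamma^2}\,Z''\big),$$
where $Z''$ is a new standard Gaussian vector. Then $|v|\le1$. Using $\rho$-correlated copies of $Z''$ at the points $Z$ and $Z_\theta$, Jensen's inequality gives
$$\mathbb E|v(Z)-v(Z_\theta)|\le D .\tag{17}$$

Next we show that $v$ is nearly Boolean, using the subadditivity argument of [6]. Let $M=\lceil\arccos(\gamma^2)/\theta\rceil=O(\sqrt{s/t})$. For small $\eta_0$ we have $M\theta\le\pi/2$. Since $S_r(F)$ increases with $r\in[0,1]$,
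$$\begin{aligned}\big\||v|-1\big\|^2&\le1-S_{\gamma^2}(F)\le1-\mathbb E[F(Z)F(Z_{M\theta})]\\&\le1-\|F\|^2+\mathbb E|F(Z)-F(Z_{M\theta})|\\&\le(M+1)D=O(\sqrt s).\end{aligned}$$
Theorem 1 therefore gives $\mathbb E|\nabla v|\ge(2/\pi-o(1))\sqrt k$.

The process $\varphi\mapsto v(Z_\varphi)$ is stationary, with autocorrelation $\sum_jW_j(v)\cos^j\varphi$. Its second derivative thus has squared $L^2$ norm
$$\sum_j(3j^2-2j)W_j(v)\le3\sup_jj^2\exp(-2js/k)\le(k/s)^2 .$$
Its derivative at zero is $Z'\cdot\nabla v(Z)$, which has $L^1$ norm $\sqrt{2/\pi}\,\mathbb E|\nabla v|$. By Taylor's formula and (17),
$$D\ge\theta\sqrt{\frac2\pi}\,\mathbb E|\nabla v|-\frac{k\theta^2}{2s}\ge\Big(\frac4{\pi^{3/2}}-o(1)\Big)\sqrt t-O(t^{3/4}).$$
This proves 1).

**Step 2: Large $t$.** Put $u=\sum_{j\ge k}\rho^jF_j$ and $S=\sum_{j\ge k}\rho^jW_j(F)$. Then $S=\mathbb E[uF]\le\mathbb E|u|$. Part 2) of Lemma 3 extends to this $u$ by truncating its expansion. We apply it with $\nu=k$.

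Write $x=j/k-1\ge0$, so that $\rho^j=\rho^k\exp(-tx)$. For $t\ge1$,
$$(2+x)\exp(-tx)\le2,\qquad x^2\exp(-tx)\le t^{-2},\qquad(1+x)x^2\exp(-tx)\le2t^{-2}.$$
These give, respectively,
$$\|u\|^2+\|\nabla_\nu u\|^2\le2\rho^kS,\qquad\|r\|^2\le\rho^kS/t^2,\qquad\|\nabla_\nu r\|^2\le2\rho^kS/t^2 .$$
Since $0.37+0.09\sqrt2<1/2$, we obtain
$$S\le\Big(\frac{2\sqrt2}\pi+\frac1{2t}\Big)\sqrt{\rho^kS}.$$
Finally, $S_\rho(F)\le S+W_{<k}(F)$. This proves 2).

**Step 3: Achievability.** Use the sequences of Example 1 with $\alpha^2=(1+\delta)k$. As $k\to\infty$, (4) gives $W_{<k}(F^\alpha)\to0$, and (3) gives $S_\rho(F^\alpha)\to\Theta((1+\delta)t)$. Choosing $\delta$ small proves 3). ∎
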